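# Curriculum Learning beyond Least Squares: Which Losses Benefit, and for How Long

Claude

*Autonomous unpublished manuscript*

## Abstract

Weinshall, Cohen and Amir (2018) showed that one step of stochastic gradient descent on the least squares loss makes more progress when the example is easier. We find all the smooth, symmetric, convex regression losses with this property. They are the losses whose derivative is concave on the positive half-line, such as the Huber and log-cosh losses. Our main theorem carries the comparison from one step to the whole of training. For these losses, with spherically symmetric inputs and symmetric unimodal noise, a curriculum is at least as good as uniform sampling at every time and in every increasing convex function of the distance to the optimum. The theorem holds in every dimension, its step size bound is sharp, and it bounds the accumulated gain from below. For arbitrary inputs the comparison holds only when the loss is quadratic. For Gaussian inputs with any covariance it holds up to a relative error that vanishes with the effective dimension.

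## 1. Introduction

A teacher who starts with simple exercises does so for the sake of what the student will know at the end of the course. Curriculum learning applies the same idea to machines, by biasing training toward easy examples (Bengio et al., 2009). Its empirical record is mixed (Wu et al., 2021), so it is useful to know when the benefit of an easy example is guaranteed to last.

Weinshall et al. (2018) measured the difficulty of an example by the loss that the optimal hypothesis incurs on it. Their main theorem concerns a single step of stochastic gradient descent (SGD) on the least squares loss. It says that the expected progress decreases with difficulty and, for small steps, increases with the distance to the optimum. Weinshall & Amir (2020) added an analogue for the hinge loss, again for one step, and to first order in the step size.

Analyses of complete runs have mostly used linear dynamics, upper bounds or limits. Song et al. (2015) compare orderings of clean and noisy data for a quadratic objective, and bound the error for strongly convex ones. Zhu et al. (2026) find asymptotically optimal data quality schedules in a diffusion model of least squares. Elgaar & Amiri (2026) bound the error of a curriculum through its gradient variance. Saglietti et al. (2022) study a high-dimensional limit with a different notion of difficulty. A smaller upper bound does not imply a smaller error, and we know of no exact comparison of complete runs for non-quadratic regression losses.

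In Section 2 we prove such a comparison and locate its limits. The results are as follows.

(i) The one-step theorem holds if and only if the derivative of the loss is concave on $[0,\infty)$.

(ii) For exactly these losses, a curriculum dominates uniform sampling throughout training when the inputs are spherically symmetric and the noise is unimodal.

(iii) Domination for all input distributions characterizes least squares. For every other loss in the class, a curriculum can increase the final error by an arbitrary factor, although each of its steps is at least as good as a uniformly sampled step from the same point.

For (ii) we use the classical method of comparing two Markov chains through a cone of functions that one of them preserves (see Müller & Stoyan, 2002). The new ingredient is Lemma 2. It shows that the SGD transition preserves convexity once the noise is averaged out, even though the individual updates do not.

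In Section 3 we turn to Gaussian inputs with arbitrary covariance. Deterministic equations for this setting are known from adaptive filtering (Al-Naffouri & Sayed, 2003) and from rigorous high-dimensional limits (Collins-Woodfin et al., 2023; Marshall et al., 2024). We show that for our class of losses these equations are order preserving and nonexpansive. This gives a comparison whose error grows only polynomially with the training time.

## 2. Theoretical analysis

Section 2.1 sets up the model. Section 2.2 treats a single step, Section 2.3 complete runs, and Section 2.4 arbitrary inputs. Throughout, "increasing" and "decreasing" are meant in the weak sense.

### 2.1 Notations and definitions

An example is a pair $(x,y)$ with $x\in\mathbb R^d$ and $y=x\cdot\bar w+\xi$. Given $x$, the noise $\xi$ is symmetric about $0$. The hypothesis $w$ incurs the loss $\ell(x\cdot w-y)$. By a *loss* we always mean an even, convex, non-constant function $\ell$ whose derivative $\varphi=\ell'$ is $\beta$-Lipschitz. By symmetry and convexity, $\bar w$ is an optimal hypothesis.

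**Definition 1 (Difficulty Score; Weinshall et al., 2018).** The score of an example is $\Psi=|\xi|$, so that its loss at $\bar w$ is $\ell(\Psi)$.

Write $e_t=w_t-\bar w$, $\lambda_t=\|e_t\|$ and $r=\|x\|$. From a fixed $w_0$, SGD iterates
$$e_{t+1}=e_t-\eta_t\,\varphi(x_t\cdot e_t-\xi_t)\,x_t .$$
Each $x_t$ is drawn from a fixed input distribution, independently of the past. The step size $\eta_t\ge0$ is a number or a bounded function of $\|x_t\|$. The second option lets unbounded inputs satisfy our step size conditions.

**Definition 2 (Reference run and curriculum).** In a *reference run* the noises $\hat\xi_t$ are symmetric, independent of each other and of the inputs, and satisfy $\mathbb E\varphi(\hat\xi_t)^2<\infty$. Its quantities carry a hat. A *curriculum* for it is a run with the same $w_0$, step sizes and input distribution, in which, given the past and $x_t$, the noise $\xi_t$ is symmetric and
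$$\mathbb P(\Psi_t>s\mid \text{past},x_t)\le \mathbb P(\hat\Psi_t>s)\quad\text{for all }s .$$

Uniform sampling is the reference run in which every $\hat\xi_t$ has the noise distribution of the data. A curriculum may adapt to the state of the learner.

**Definition 3 (Concave slope).** A loss has *concave slope* if $\varphi$ is concave on $[0,\infty)$.

Examples are $v^2$, $\log\cosh v$, $\sqrt{1+v^2}$, and the Huber loss, for which $\varphi(v)=\max(-1,\min(v,1))$.

We call a symmetric distribution *unimodal* if it is a mixture of uniform distributions on intervals $[-\tau,\tau]$, $\tau\ge0$. This includes the Gaussian, Laplace and Student distributions, and their restrictions to $\{\Psi\le\tau\}$. We use the following standard fact (see Dharmadhikari & Joag-Dev, 1988).

**(U)** If $q\ge0$ is even and monotone on $[0,\infty)$, and $\zeta$ is unimodal, then $u\mapsto\mathbb E q(u-\zeta)$ is even and monotone on $[0,\infty)$ in the same direction.

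Indeed, for uniform $\zeta$ its derivative is $(q(u+\tau)-q(u-\tau))/2\tau$.

### 2.2 A single step

#### Easier examples are better exactly when the slope is concave

Fix $w_t$ and put $\lambda=\lambda_t$, $\eta=\eta_t$. As in Weinshall et al. (2018), the expected convergence rate is
$$\Delta(\Psi)=\mathbb E[\lambda_t^2-\lambda_{t+1}^2\mid\Psi],$$
where $x$ follows the input distribution and $\xi=\pm\Psi$ with equal probability.

Fix also $x\neq0$, and let $\vartheta$ be its angle with $e_t$. Since the noise is symmetric, we may assume $u:=x\cdot e_t=r\lambda\cos\vartheta\ge0$. The step changes only the component of $e_t$ along $x$. With $f=\eta r^2\varphi$, this gives
$$r^2\lambda_{t+1}^2=r^2\lambda^2\sin^2\vartheta+\big(u-f(u-\xi)\big)^2. \tag{1}$$
We write $k=f'$. If the slope is concave, $k$ can be taken even and decreasing on $[0,\infty)$, with $0\le k\le\eta\beta r^2$.

**Lemma 1.** Let $f$ be odd, Lipschitz and concave on $[0,\infty)$, with $0\le k\le1$. For $u,\Psi\ge0$ put $a_\pm=u-f(u\pm\Psi)$. Then:

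(i) $|a_+|\le a_-$.

(ii) $g(|a_+|)+g(a_-)$ increases with $\Psi$, for every increasing convex $g$ on $[0,\infty)$.

(iii) $2u^2-a_+^2-a_-^2$ increases with $u$.

*Proof.* Put $k_\pm=k(u\pm\Psi)$, so that $k_+\le k_-$. The functions $a_--a_+$ and $a_-+a_+$ are nonnegative at $\Psi=0$. Their derivatives in $\Psi$ are $k_-+k_+\ge0$ and $k_--k_+\ge0$. This proves (i), and shows that $a_-$ and $a_-+|a_+|$ increase with $\Psi$.

For $g=(\cdot-b)_+$ the sum in (ii) equals $\max(0,\,a_--b,\,a_-+|a_+|-2b)$, which is increasing. Every $g$ in (ii) is a constant plus a nonnegative mixture of these functions.

The derivative in (iii) is $2\sum_\pm[uk_\pm+(1-k_\pm)f(u\pm\Psi)]$. It is nonnegative because $1-k_+\ge1-k_-\ge0$ and $f(u+\Psi)\ge|f(u-\Psi)|$. ∎

**Theorem 1.** Let the loss have concave slope, and let $\eta\beta r^2\le1$ almost surely. For any input distribution and any increasing convex $V$, the expectation $\mathbb E[V(\lambda_{t+1})\mid\Psi]$ increases with $\Psi$. In particular, $\Delta(\Psi)$ decreases with $\Psi$. Moreover, $\Delta(\Psi)$ increases with $\lambda$ along every ray from $\bar w$.

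Conversely, suppose that the slope is not concave, and let $d=1$, $x=\pm1$. Then there are $\lambda,\Psi>0$ with $\Delta(0)<\Delta(\Psi)$ for all small $\eta>0$.

*Proof.* Condition on $x$ and use (1). The first claim is Lemma 1(ii) with $g(a)=V(\sqrt{\lambda^2\sin^2\vartheta+a^2/r^2})$. The claim about $\lambda$ is Lemma 1(iii).

For the converse, $\varphi$ is continuous and not concave on $[0,\infty)$. Hence there are $0<\Psi\le\lambda$ with $\varphi(\lambda+\Psi)+\varphi(\lambda-\Psi)>2\varphi(\lambda)$. The claim follows from
$$\Delta(\Psi)=\eta\lambda[\varphi(\lambda+\Psi)+\varphi(\lambda-\Psi)]+O(\eta^2).\qquad∎$$

### 2.3 The whole of training

Theorem 1 compares two steps taken from the same point. After one step the runs are at different points, and the theorem can be iterated only if the expected final error is an increasing convex function of the current distance. For a fixed score this is false (see the Discussion below). We show that it is true for unimodal noise.

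#### Unimodal noise preserves convexity

Let $\mathcal C$ be the cone of increasing convex functions on $[0,\infty)$ with at most quadratic growth.

**Lemma 2.** Let $f$ be as in Lemma 1, with $k\le k_0\le\frac12$. Let $\xi$ be unimodal with $\mathbb Ef(\xi)^2<\infty$. For $\alpha\ge0$ put
$$z=\sqrt{\alpha^2u^2+(u-f(u-\xi))^2}.$$
As functions of $u\ge0$:

(i) $\mathbb EV(z)\in\mathcal C$ for every $V\in\mathcal C$.

(ii) $\mathbb Ez^2-(\alpha^2+1-2k_0)u^2\in\mathcal C$.

*Proof.* The growth condition follows from $|f(u-\xi)|\le u+|f(\xi)|$. Monotonicity and convexity survive mixtures and pointwise limits. We may therefore assume that $\xi$ is uniform on $[-\tau,\tau]$, that $\tau,\alpha>0$, and that $V$ is smooth. The case $f\equiv0$ is trivial. Otherwise, convolving with a narrow Gaussian and using (U), we may assume that $f$ is smooth and $k>0$.

*The second derivative.* Put $v=u-\xi$, $a=u-f(v)$, $G(u,v)=V(z)$, and
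$$F(u)=2\tau\,\mathbb EV(z)=\int_{u-\tau}^{u+\tau}G(u,v)\,dv.$$
Subscripts $\pm$ denote values at $v=u\pm\tau$. For $u>0$,
$$F'(u)=\int (G_u+G_v)\,dv=\int V'(z)\,\frac{\alpha^2u+(1-k)a}{z}\,dv .$$
As $u\downarrow0$ the integrand converges boundedly to an odd function of $v$, so $F'(0+)=0$. It is therefore enough to prove convexity in (i) and (ii).

We have $F''=\int(G_{uu}+2G_{uv})\,dv+[G_v]_{u-\tau}^{u+\tau}$, and
$$z_u=\frac{\alpha^2u+a}{z},\quad z_v=-\frac{ka}{z},\quad z_{uu}=\frac{\alpha^2f^2}{z^3},\quad z_{uv}=-\frac{\alpha^2ufk}{z^3}.$$
Hence
$$
\begin{aligned}
F''(u)={}&\int\Big[V''(z)\frac{(\alpha^2u+a)(\alpha^2u+a-2ka)}{z^2}+V'(z)\frac{\alpha^2f(f-2ku)}{z^3}\Big]dv\\
&+k_-V'(z_-)\frac{a_-}{z_-}-k_+V'(z_+)\frac{a_+}{z_+}.
\end{aligned}\tag{2}
$$
For $V(z)=z^2$ the integrand equals $2(\alpha^2+1-2k)$. The boundary terms sum to $2(k_-a_--k_+a_+)$, which is nonnegative by Lemma 1(i). This proves (ii).

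On $u\ge\tau$, the function $u-f(u-\xi)$ is nonnegative and convex for each $\xi\in[-\tau,\tau]$, so $V(z)$ is convex there. It remains to prove $F''(u)\ge0$ for $0<u<\tau$. Replacing $f,V,\tau$ by $f(u\,\cdot)/u$, $V(u\,\cdot)$, $\tau/u$, we may take $u=1<\tau$.

*Decomposition.* Put
$$\theta=\tau-1,\qquad \kappa=k(\theta)=k_-,\qquad p=f(\theta),\qquad a_0=1-p .$$
Then $a_-=1+p$. We integrate over $a=1-f(v)\in[a_+,a_-]$, and write $1/k=2+\mu(a)$, so that $\mu\ge0$. The interval $W=[a_+,a_0]$ corresponds to $v\in[\theta,\theta+2]$, where $k\le\kappa$. If $\delta$ is its length, then
$$\delta\le2\kappa\le1,\qquad \mu\ge\frac1\kappa-2\ \text{ on }W,\qquad \int_W\mu\,da=2-2\delta. \tag{3}$$
Let $z(a)=\sqrt{\alpha^2+a^2}$ and $\omega(a)=\alpha^2/z(a)^3$. The weight $\omega$ decreases with $|a|$, and
$$(a/z)'=\omega,\qquad \int_b^\infty a\,\omega\,da=\frac{\alpha^2}{z(b)}. \tag{4}$$
The integral in (2) becomes $\int_{a_+}^{a_-}[V''(z)A/z^2+V'(z)\,\omega B]\,da$, where
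$$A(a)=2\alpha^2(\alpha^2+a)+\mu(a)(\alpha^2+a)^2,\qquad B(a)=\mu(a)(1-a)^2-2a(1-a).$$
Substitute $V'(z(a))=V'(\alpha)+\int_0^{|a|}V''(z(b))\frac{b}{z(b)}\,db$ in (2). By Fubini's theorem,
$$F''(1)=V'(\alpha)\,I_0+\int_0^{a_-}I_b\,V''(z(b))\frac{b}{z(b)}\,db,$$
$$I_b=S_b+\int_{[a_+,a_-]\cap\{|a|>b\}}\omega B\,da+\kappa\frac{a_-}{z_-}-\mathbf 1_{\{b<|a_+|\}}\,k_+\frac{a_+}{z_+}.$$
Here $S_0=0$, and for $b>0$, $S_b$ is the sum of $A(a)/(b\,z(b))$ over $a\in\{-b,b\}\cap[a_+,a_-]$. Since $V',V''\ge0$, it suffices to show that $I_b\ge0$ for $b=0$ and for $0<b<a_-$ with $b\ne|a_+|$.

*Case 1: $b>|a_+|$.* Only $a=b$ contributes to $S_b$, and $S_b\ge2\alpha^2/z(b)$. The integral is over $(b,a_-)$, where $B\ge-2a$. By (4) it is at least $-2\alpha^2/z(b)$. Hence $I_b\ge0$.

In the other cases, (4) and $k_+\le\kappa$ show that the last two terms of $I_b$ sum to at least
$$\kappa\int_{\max(a_+,0)}^1\omega\,da. \tag{5}$$
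Note also that $B\ge0$ for $a\ge1$.

*Case 2: $b=0$ and $|a_+|\le a_0$.* By (5), $I_0\ge\int_{a_+}^1\omega Q\,da$, where
$$Q(a)=(2+\mu)(1-a)^2-2(1-a)+\kappa\mathbf 1_{\{a>0\}}.$$
On $W$ we have $\omega\ge\omega(a_0)$ and $Q\ge0$. The latter is clear for $a\le0$, and for $a>0$ it follows from $Q\ge(1-a-\kappa)^2/\kappa$. On $[a_0,1]$ we have $\omega\le\omega(a_0)$ and $Q\ge-2(1-a)$. Therefore
$$I_0\ge\omega(a_0)\Big(\int_WQ\,da-p^2\Big).$$
We estimate the three terms of $\int_WQ\,da$.

- The first equals $\int_\theta^{\theta+2}f^2\,dv$. Since $f$ lies above its chord, this is at least $2p^2+2p\delta+\frac23\delta^2$.
- The second equals $-2p\delta-\delta^2$.
- The third equals $\kappa\min(\delta,1-p)$, which is at least $\frac\delta2(\delta-p)$ by (3).

Adding them gives
$$I_0\ge\omega(a_0)\big(p^2-\tfrac12p\delta+\tfrac16\delta^2\big)\ge0 .$$
This also settles $0<b<a_+$, because then $I_b=I_0$ and $|a_+|\le a_0$.

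*Case 3: all that remains.* Now $c:=-a_+>b\ge0$, and either $b>0$ or $a_0<c$. By Lemma 1(i), $[-c,c]\subset[a_+,a_-]$. For $b>0$ this gives
$$S_b\ge\frac{4\alpha^4+\mu(-b)(\alpha^2-b)^2}{b\,z(b)}\ge0 .$$
On the symmetric set $b<|a|<c$, the integral of $-2a(1-a)\omega$ equals that of $2a^2\omega$, so it is nonnegative. On $c<a<1$ we use (5) together with $\kappa\ge4\kappa a(1-a)$. With $\epsilon=1-2\kappa\in[0,1]$, we obtain
$$I_b\ge S_b+\int_{W\cap\{|a|>b\}}\omega\mu\,(1-a)^2\,da-\epsilon N,\qquad N=\int_{\min(c,1)}^12a(1-a)\,\omega\,da .$$
We have two bounds on $N$. By (4), $N\le2\alpha^2/z(b)$. By the monotonicity of $\omega$, $N\le\omega(c)/3$.

Suppose first that $b>0$ and $-b\in W$. Then $\mu(-b)\ge2\epsilon$ by (3). Since $4\alpha^4+2(\alpha^2-b)^2\ge2\alpha^2b$, we get $S_b\ge2\epsilon\alpha^2/z(b)\ge\epsilon N$.

Otherwise either $a_0<-b<0$, or $b=0$ and $a_0<c$. In both cases $W\subset\{b\le|a|\le c\}$. Also $a_0<c=\delta-a_0$, so $a_0<\frac12$. Thus $\omega\ge\omega(c)$ and $(1-a)^2\ge\frac14$ on $W$, while $\int_W\mu\,da\ge2\epsilon$ by (3). The integral over $W$ is therefore at least $\epsilon\,\omega(c)/2\ge\epsilon N$. ∎

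#### The advantage of a curriculum lasts

Let $G_t$ denote the one-step gain of a curriculum at time $t$:
$$G_t=\mathbb E[\lambda_t^2-\lambda_{t+1}^2]-\mathbb E\,\Delta(\hat\Psi_t).$$
Here $\Delta$ is evaluated at the curriculum's own iterate $w_t$, with $\hat\Psi_t$ drawn independently. This is the quantity that the one-step theory controls. Our main theorem relates it to the final error.

**Theorem 2.** Assume that the input distribution is spherically symmetric, that every $\hat\xi_t$ is unimodal, and that $\eta_t\beta r^2\le\frac12$ almost surely. If the loss has concave slope, then for every curriculum, every $T$ and every increasing convex $V$,
$$\mathbb EV(\lambda_T)\le\mathbb EV(\hat\lambda_T). \tag{6}$$
Moreover, every $G_t$ is nonnegative, and
$$\mathbb E\hat\lambda_T^2-\mathbb E\lambda_T^2\ \ge\ \sum_{t=0}^{T-1}G_t\prod_{j=t+1}^{T-1}\Big(1-\frac{2\beta\,\mathbb E[\eta_jr^2]}{d}\Big). \tag{7}$$
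If the slope is not concave, (6) can fail already for $d=T=1$ and $V(\lambda)=\lambda^2$, with arbitrarily small steps.

*Proof.* Let $P_tV(\lambda)$ be the expectation of $V(\hat\lambda_{t+1})$ when the reference step at time $t$ starts at distance $\lambda$. By spherical symmetry it does not depend on the direction of the starting point. The operator $P_t$ preserves quadratic growth, because $\hat\lambda_{t+1}\le2\lambda+\eta_tr|\varphi(\hat\xi_t)|$ and $(\eta_tr)^2\le\eta_t/2\beta$ is bounded.

Fix the direction and condition on $x$. If $r\cos\vartheta\ne0$, then by (1) Lemma 2 applies, with $\alpha=|\tan\vartheta|$, $k_0=\eta_t\beta r^2$ and the function $V(\cdot/r)$. It shows that for $V\in\mathcal C$ both
$$\mathbb E[V(\hat\lambda_{t+1})\mid x]\qquad\text{and}\qquad \mathbb E[\hat\lambda_{t+1}^2\mid x]-(1-2\eta_t\beta r^2\cos^2\vartheta)\lambda^2$$
are increasing and convex in $\lambda$. If $r\cos\vartheta=0$, the same follows from $\hat\lambda_{t+1}^2=\lambda^2+\eta_t^2r^2\varphi(\hat\xi_t)^2$. Now average over $x$, using $\mathbb E[\cos^2\vartheta\mid r]=1/d$. With $\pi_t=1-2\beta\,\mathbb E[\eta_tr^2]/d\ge0$, we obtain
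$$P_t\,\mathcal C\subset\mathcal C,\qquad P_t(\lambda^2)-\pi_t\lambda^2\in\mathcal C. \tag{8}$$

Next define the linear functional $\Lambda_t(U)=\mathbb E[P_tU(\lambda_t)-U(\lambda_{t+1})]$, and let $U\in\mathcal C$. Given the past and $x_t$, the average of $U(\lambda_{t+1})$ over the sign of the noise increases with the score, by Lemma 1(ii). Replacing the distribution of $\Psi_t$ by that of $\hat\Psi_t$ can only increase its expectation. Hence $\Lambda_t\ge0$ on $\mathcal C$. In particular $G_t=\Lambda_t(\lambda^2)\ge0$.

For $V\in\mathcal C$ put $V_T=V$ and $V_t=P_tV_{t+1}$. By (8) all these functions lie in $\mathcal C$. Since $\mathbb EV(\hat\lambda_T)=V_0(\lambda_0)$, telescoping gives
$$\mathbb EV(\hat\lambda_T)-\mathbb EV(\lambda_T)=\sum_{t<T}\Lambda_t(V_{t+1})\ge0 .$$
A general increasing convex $V$ is an increasing limit of members of $\mathcal C$, so (6) follows.

For $V=\lambda^2$, backward induction with (8) gives $V_t-\lambda^2\prod_{j=t}^{T-1}\pi_j\in\mathcal C$. Thus $\Lambda_t(V_{t+1})\ge G_t\prod_{j=t+1}^{T-1}\pi_j$, which proves (7).

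Finally, suppose that the slope is not concave, and take $\lambda,\Psi,\eta$ from the converse in Theorem 1. By continuity, $\Delta>\Delta(0)$ on a neighborhood of $\Psi$. Let $\hat\xi_0$ be uniform on $[-2\Psi,2\Psi]$, and let the curriculum replace the scores in that neighborhood by $0$. Then $\mathbb E\lambda_1^2>\mathbb E\hat\lambda_1^2$. ∎

In the next two corollaries the loss has concave slope, the noise of the data is unimodal, and the other assumptions of Theorem 2 are in force.

**Corollary 1.** Suppose that at each step the examples are sampled with weights that decrease with their score. The weights may depend on the past. Then for all $T$ and all $p\ge1$, $\mathbb E\lambda_T^p$ is at most its value under uniform sampling.

**Corollary 2.** Suppose that step $t$ samples from the examples with $\Psi\le\tau_t$. Then $\mathbb EV(\lambda_T)$ increases with each threshold $\tau_t$, for every increasing convex $V$.

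The first holds because a decreasing weight makes the score stochastically smaller. For the second, the run with the larger thresholds has unimodal noise and serves as the reference.

**Discussion.** The discount in (7) is correct to first order in the step size. For $\ell(v)=\beta v^2/2$, the proof gives equality once $\beta^2\mathbb E[\eta_j^2r^4]/d$ is added to each factor.

The step size constants cannot be raised, and unimodality cannot be dropped. To see this, take the Huber loss, with $\beta=d=1$ and $x=\pm1$.

1. *The constant $1$ in Theorem 1.* Let $\eta>1$ and $\lambda_0=1$. For $0\le\Psi\le1-1/\eta$ we have $2\,\mathbb E[\lambda_1^2\mid\Psi]=(\eta-1)^2+(\eta-1-\eta\Psi)^2$. This strictly decreases with $\Psi$.

2. *The constant $\frac12$ in Theorem 2.* Let $\frac12<\eta\le1$ and $w_0=\bar w$. In the first step let the curriculum use $\Psi_0=0$, and let the reference noise be uniform on a short interval. Then $\lambda_1=0$, while $\hat\lambda_1$ is small and positive. In the second step let both noises be uniform on $[-2,2]$. For $\lambda_1\le\eta$, direct integration gives
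$$\mathbb E[\lambda_2\mid\lambda_1]=\tfrac14\big(3\eta-(2-1/\eta)\lambda_1^2\big).$$
Hence $\mathbb E\lambda_2>\mathbb E\hat\lambda_2$.

3. *Unimodality.* Take any $0<\eta\le\frac12$ and the same first step. In the second step let both noises be $\pm1$. Then $\mathbb E[\lambda_2^2\mid\lambda_1]=\eta^2-\eta^2\lambda_1+O(\lambda_1^2)$. Hence $\mathbb E\lambda_2^2>\mathbb E\hat\lambda_2^2$ if the first interval is short enough.

### 2.4 Arbitrary inputs

#### Only least squares benefits for every input distribution

Theorem 1 holds for all input distributions, so one may ask whether Theorem 2 does too. Losses without concave slope are already excluded. The next theorem decides the remaining cases. Its first part is a form of the contraction principle (see Ledoux & Talagrand, 1991). For $T=1$ it includes the monotonicity in $\Psi$ proved by Weinshall et al. (2018).

**Theorem 3.** (i) Let the loss be quadratic. For all input distributions, step sizes, reference runs and curricula, and every convex $U\ge0$ on $\mathbb R^d$, we have $\mathbb EU(e_T)\le\mathbb EU(\hat e_T)$.

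(ii) Let the loss have concave slope and not be quadratic, and let $K>0$. There exist an input distribution on four points of $\mathbb R^2$, a uniform noise distribution and a starting point with the following property. For every small enough constant step size, some curriculum, which first samples below a fixed score threshold and then samples uniformly, satisfies
$$\mathbb E\lambda_T^2>K\,\mathbb E\hat\lambda_T^2$$
at some time $T$. The reference run is uniform sampling.

*Proof.* (i) For $\varphi(v)=cv$ the update is $e_{t+1}=(I-c\eta_tx_tx_t^\top)e_t+c\eta_t\xi_tx_t$. Averaging over a reference step therefore preserves convex functions with values in $[0,\infty]$. For such a function, $U(z+\Psi v)+U(z-\Psi v)$ is even and convex in $\Psi$, so it increases on $\Psi\ge0$. Replace the steps of the curriculum by reference steps, from the last to the first. No replacement decreases $\mathbb EU(e_T)$.

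(ii) For noise uniform on $[-\tau,\tau]$ put
$$g_\tau(u)=\mathbb E\varphi(u-\xi)=\frac1{2\tau}\int_{\tau-u}^{\tau+u}\varphi(v)\,dv,\qquad c_\tau=\frac{\varphi(\tau)}\tau>0 .$$
As $\tau\to0$, $g_\tau\to\varphi$, which is not linear. So there are $\tau_0,p,q>0$ with $q\,g_{\tau_0}(p)\ne p\,g_{\tau_0}(q)$. As $\tau\to\infty$, $c_\tau$ decreases to some $c_\infty\ge0$. Also $g_\tau(u)/c_\tau\to u$ locally uniformly, because concavity and monotonicity give $|\varphi(v)/\varphi(\tau)-1|\le|v-\tau|/\tau$ for $v\ge0$.

Let $x$ be uniform on $\{\pm(p,q/2),\ \pm(q,-p/2)\}$, and let $e_0=(1,0)$. Then $H=\mathbb Exx^\top=\operatorname{diag}(h,h/4)$, where $h=(p^2+q^2)/2$. Consider the flow
$$\dot e=-b_\tau(e),\qquad b_\tau(e)=\mathbb E[g_\tau(x\cdot e)\,x].$$
It stays in the unit ball, since $u\,g_\tau(u)\ge0$. The second coordinate of $b_{\tau_0}(e_0)$ is $(q\,g_{\tau_0}(p)-p\,g_{\tau_0}(q))/4\ne0$. Hence, at some small time $s>0$, the flow with parameter $\tau_0$ reaches a point $e^*$ with $e^*_2\ne0$.

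Let the noise of the data be uniform on $[-\tau,\tau]$, with $\tau>\tau_0$, and let $S>0$. The curriculum takes $\lfloor s/\eta\rfloor$ steps with $\Psi\le\tau_0$, followed by $\lfloor S/(c_\tau\eta)\rfloor$ unrestricted steps. The drifts are Lipschitz, and each step has conditional variance $O(\eta^2(1+\lambda_t^2))$. By the discrete Gronwall inequality, as $\eta\to0$ the final iterates of both runs converge in mean square to the endpoints of the corresponding flows.

As $\tau\to\infty$, $b_\tau(e)/c_\tau\to He$ uniformly on the unit ball. The endpoints therefore converge to $\exp(-SH)e^*$ for the curriculum, and to $\exp(-(S+sc_\infty)H)e_0$ for the reference. The ratio of their squared norms is at least $(e_2^*)^2\exp(3Sh/2)$. Choose $S$ so that this exceeds $K$, then $\tau$ large, and then $\eta$ small. ∎

## 3. Curriculum learning in high dimensions

In the example of Theorem 3, the easy steps turn the error toward a direction that is learned slowly. With Gaussian inputs the direction of the mean step does not depend on difficulty, so this mechanism is absent. Section 3.1 studies the resulting deterministic recursion, and Section 3.2 transfers the conclusion to SGD.

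### 3.1 The deterministic recursion

Let the loss have concave slope and let $x\sim N(0,H)$. By rescaling and rotation we take $\beta=1$ and $H=\operatorname{diag}(h)$ with $\sum_ih_i=1$. Put $\rho=\max_ih_i$, so that $1/\rho$ is the effective dimension. The step sizes are numbers $\eta_t\le\frac12$.

We assume that in both runs the noises are unimodal and independent of each other and of the inputs, as in Corollary 2. We also assume $\mathbb E\varphi(\hat\xi_t)^4\le\sigma^4$, which implies the same bound for $\xi_t$. Products and functions of vectors are taken coordinatewise, and $C$ denotes absolute constants.

With $Z$ standard normal, define
$$m_t(R)=\mathbb E\,\varphi'(\sqrt RZ-\xi_t),\qquad s_t(R)=\mathbb E\,\varphi(\sqrt RZ-\xi_t)^2,$$
where $m_t(0)$ means $m_t(0+)$. For $D\in[0,\infty)^d$ let
$$\Phi_t(D)=\big(1-2\eta_tm_t(h\cdot D)\,h\big)D+\eta_t^2s_t(h\cdot D)\,h .$$
Put $D_0=(e_{0,i}^2)_i$ and $D_{t+1}=\Phi_t(D_t)$. Define $\hat m_t,\hat s_t,\hat D_t$ in the same way. We omit the index $t$ when it is clear.

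#### The recursion preserves order and does not expand distances

**Lemma 3.** (i) The function $m$ is decreasing with values in $[0,1]$, and $s$ is increasing. Also $\hat m\le m$ and $\hat s\ge s$.

(ii) For all $R,\tilde R\ge0$,
$$2\tilde R\,|m(R)-m(\tilde R)|+|s(R)-s(\tilde R)|\le2m(R)\,|R-\tilde R| .$$

(iii) The map $\Phi$ sends $[0,\infty)^d$ to itself, preserves the coordinatewise order, and is nonexpansive in $\|\cdot\|_1$.

*Proof.* (i) Apply (U) to $\varphi'$ and $\varphi^2$. Taking $\zeta=\xi$ gives monotonicity in $R$. Taking $\zeta=\sqrt RZ$ gives monotonicity in the score.

(ii) Let $u=\sqrt RZ$. Gaussian integration by parts gives $M(R):=Rm(R)=\mathbb E[u\,\varphi(u-\xi)]$. By Lemma 1(iii) with $f=\varphi$, the function $2M-s$ is increasing. Hence $M$ is increasing, and $|s(R)-s(\tilde R)|\le2|M(R)-M(\tilde R)|$. The claim follows from
$$m(R)(R-\tilde R)=[M(R)-M(\tilde R)]+\tilde R\,[m(\tilde R)-m(R)],$$
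because the two terms on the right have the same sign.

(iii) The first two properties follow from (i) and $2\eta h_i\le1$. For the third we use the argument of Crandall & Tartar (1980). We have
$$\|\Phi(D)\|_1=\|D\|_1-\eta\,(2M-\eta s)(h\cdot D), \tag{9}$$
and $2M-\eta s$ is increasing. So $\Phi$ is nonexpansive on ordered pairs. For a general pair, use $|\Phi(D)-\Phi(\tilde D)|\le\Phi(D\vee\tilde D)-\Phi(D\wedge\tilde D)$. ∎

### 3.2 Back to stochastic gradient descent

#### The approximation error grows polynomially with time

**Lemma 4.** Let $1\le n\le\rho^{-1/2}$, $T\le n/\rho$ and $B=\lambda_0^2+\sigma^2/\rho$. Then
$$\big|\mathbb E\lambda_T^2-\|D_T\|_1\big|\le Cn^2\sqrt\rho\,B .$$
The same holds for the reference run.

*Proof.* Put $X_t=(e_{t,i}^2)_i$, $R_t=h\cdot X_t$ and $\gamma_t=\eta\,m(R_t)\le\frac12$. Let $\mathbb E_t$ denote expectation given the examples before time $t$, and abbreviate $\varphi=\varphi(x\cdot e_t-\xi)$. Conditioning on $x\cdot e_t$ gives
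$$\mathbb E_t[\varphi x_i]=h_ie_{t,i}\,m(R_t),\qquad \mathbb E_t[\varphi^2x_i^2]=h_is(R_t)+2h_i^2X_{t,i}\,s'(R_t).$$
The last term is absent if $R_t=0$, and $0\le s'\le2$ by Lemma 3. Therefore
$$X_{t+1}=(1-2\gamma_th)X_t+\eta^2s(R_t)h+\zeta_t+J_t, \tag{10}$$
where $\|\zeta_t\|_1\le\rho^2\|X_t\|_1$ and $\mathbb E_tJ_t=0$.

*Moments.* Put $q_t=\|X_t\|_1+\sigma^2/\rho$, so that $R_t+\sigma^2\le\rho q_t$. For a vector $a\ge0$ determined by the examples before time $t$,
$$a\cdot(X_{t+1}-X_t)=-2\eta\varphi\sum_ia_ie_{t,i}x_i+\eta^2\varphi^2\sum_ia_ix_i^2 .$$
Use $|\varphi|\le|\varphi(\xi)|+|x\cdot e_t|$, the independence of $\xi$ and $x$, and Hölder's inequality with Gaussian moments. This gives
$$\mathbb E_t(a\cdot J_t)^2\le C\rho q_t\sum_ia_i^2h_iX_{t,i}+C\rho^2q_t^2\,(a\cdot h)^2. \tag{11}$$
By (9) and (10), $\mathbb E_tq_{t+1}\le(1+\rho^2)q_t+\sigma^2$. By (11) with $a=\mathbf 1$, the conditional variance of $q_{t+1}$ is at most $C\rho^2q_t^2$. Thus
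$$\|q_{t+1}\|_{L^2}\le(1+C\rho^2)(\|q_t\|_{L^2}+\sigma^2).$$
Since $T\rho^2\le1$ and $T\sigma^2\le nB$, we get $\|q_t\|_{L^2}\le CnB$ for $t\le T$.

*Reduction.* Define $Y_0=X_0$ and
$$Y_{t+1}=(1-2\gamma_th)Y_t+\eta^2s(R_t)h,$$
so that $Y_t\ge0$. Since $s(R_t)\le\sigma^2+2R_t\le2\rho q_t$, we have $\mathbb E\|Y_t\|_1\le Cn^2B$. Put
$$N_t=X_t-Y_t,\qquad K=\sum_{t<T}\gamma_t|h\cdot N_t|,\qquad \mathcal E=\rho^2\sum_{t<T}(\|X_t\|_1+\|Y_t\|_1).$$
Then $\mathbb E\mathcal E\le Cn^3\rho B\le Cn^2\sqrt\rho\,B$.

By Lemma 3(ii), $\|Y_{t+1}-\Phi_t(Y_t)\|_1\le2\gamma_t|h\cdot N_t|$. By Lemma 3(iii) these errors at most add up, so $\|Y_T-D_T\|_1\le2K$. Summing the recursion for $N_t$ over coordinates and time gives $|\mathbb E[\mathbf 1\cdot N_T]|\le2\,\mathbb EK+\mathbb E\mathcal E$. It remains to bound $\mathbb EK$.

*A change of clock.* Since $0\le\exp(-y)-1+y\le y^2/2$ for $y\ge0$, we can write
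$$N_{t+1}=\exp(-2\gamma_th)N_t+\tilde\zeta_t+J_t,\qquad \sum_{t<T}\|\tilde\zeta_t\|_1\le2\mathcal E .$$
Let $\Gamma_t=\sum_{j<t}\gamma_j$, so that $\Gamma_T\le T$. For $g\ge0$ let
$$a_j(g)=\mathbf 1_{\{g\ge\Gamma_{j+1}\}}\,h\exp\big(-2(g-\Gamma_{j+1})h\big).$$
For $g\in[\Gamma_t,\Gamma_{t+1})$, unrolling the recursion gives
$$\sum_{j<T}a_j(g)\cdot(\tilde\zeta_j+J_j)=\big(h\exp(-2(g-\Gamma_t)h)\big)\cdot N_t .$$
The right side differs from $h\cdot N_t$ by at most $\rho^2\|N_t\|_1$. Each coordinate of $a_j$ has integral at most $\frac12$. Integrating over $g$, we obtain
$$K\le C\mathcal E+\int_0^T\Big|\sum_{j<T}a_j(g)\cdot J_j\Big|\,dg .$$
For fixed $g$, the vector $a_j(g)$ is determined by the examples before time $j$. The terms of the sum are therefore orthogonal, and (11) applies to each of them. Moreover,
$$\int\sum_ia_{j,i}(g)^2h_iX_{j,i}\,dg\le\rho^2q_j,\qquad \int(a_j(g)\cdot h)^2\,dg\le\rho .$$
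Hence $\int_0^T\mathbb E(\sum_ja_j(g)\cdot J_j)^2\,dg\le CT\rho^3n^2B^2$. By the Cauchy–Schwarz inequality,
$$\mathbb EK\le C\,\mathbb E\mathcal E+CT\rho^{3/2}nB\le Cn^2\sqrt\rho\,B.\qquad∎$$

**Theorem 4.** In the setting of this section, with $n,T,B$ as in Lemma 4,
$$\mathbb E\hat\lambda_T^2-\mathbb E\lambda_T^2\ \ge\ \sum_{t<T}\eta_t^2(1-\rho)^{T-1-t}\,(\hat s_t-s_t)(h\cdot D_t)\ -\ Cn^2\sqrt\rho\,B .$$
Every term of the sum is nonnegative.

*Proof.* Suppose that $\hat D_t\ge D_t$, and put $R=h\cdot D_t$. By Lemma 3(i), $\hat m(h\cdot\hat D_t)\le m(R)$ and $\hat s(h\cdot\hat D_t)\ge\hat s(R)\ge s(R)$. Therefore
$$\hat D_{t+1}-D_{t+1}\ge(1-\rho)(\hat D_t-D_t)+\eta_t^2\,(\hat s_t-s_t)(R)\,h\ge0 .$$
Iterate from $\hat D_0=D_0$, sum the coordinates, and apply Lemma 4 to both runs. ∎

**Corollary 3.** As the effective dimension $1/\rho$ grows, $\mathbb E\lambda_T^2\le\mathbb E\hat\lambda_T^2+o(B)$ whenever $T=o(\rho^{-5/4})$, whatever the condition number of $H$.

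To compare the two terms in Theorem 4, take $\sigma$ and $n$ bounded, $\lambda_0^2=O(1/\rho)$ and $T\ge1/\rho$. The error is then $O(\rho^{-1/2})$. The sum has order $1/\rho$ if the step sizes and the gaps $(\hat s_t-s_t)(h\cdot D_t)$ have order one.

## 4. Summary and Discussion

We extended the theorem of Weinshall et al. (2018) in two directions, from least squares to the largest possible class of smooth symmetric convex losses, and from one step to complete runs. Concavity of the slope is necessary and sufficient for the one-step statement. With spherically symmetric inputs and unimodal noise, it is also necessary and sufficient for a curriculum to dominate at every time. In that case each one-step gain reaches the end of training with an explicit discount.

The one-step property alone does not justify a curriculum. For every non-quadratic loss that has it, there is a two-dimensional problem on which starting with easy examples increases the final error by an arbitrary factor. For Gaussian inputs of large effective dimension, Theorem 4 bounds any such harm by a small additive error.

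Our results keep the idealizations of the original model: the scores are known, and the inputs have the same distribution at every level of difficulty. They compare sampling distributions, and do not say how to order a fixed set of examples that are each used once. Theorems 2 and 4 exclude an intercept, and classification losses are not treated. For least squares, the original condition for monotonicity in $\lambda$ allows larger steps than Theorem 1 does. We do not know whether the error term in Theorem 4 can be removed.

## References

Al-Naffouri, T. Y. and Sayed, A. H. Transient analysis of adaptive filters with error nonlinearities. *IEEE Transactions on Signal Processing*, 51(3):653–663, 2003.

Bengio, Y., Louradour, J., Collobert, R., and Weston, J. Curriculum learning. In *ICML*, 2009.

Collins-Woodfin, E., Paquette, C., Paquette, E., and Seroussi, I. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. arXiv:2308.08977, 2023.

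Crandall, M. G. and Tartar, L. Some relations between nonexpansive and order preserving mappings. *Proceedings of the AMS*, 78(3):385–390, 1980.

Dharmadhikari, S. and Joag-Dev, K. *Unimodality, Convexity, and Applications*. Academic Press, 1988.

Elgaar, M. and Amiri, H. Curriculum learning for LLM pretraining: An analysis of learning dynamics. arXiv:2601.21698, 2026.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Marshall, N., Xiao, K. L., Agarwala, A., and Paquette, E. To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions. arXiv:2406.11733, 2024.

Müller, A. and Stoyan, D. *Comparison Methods for Stochastic Models and Risks*. Wiley, 2002.

Saglietti, L., Sarao Mannelli, S., and Saxe, A. An analytical theory of curriculum learning in teacher-student networks. In *NeurIPS*, 2022.

Song, S., Chaudhuri, K., and Sarwate, A. D. Learning from data with heterogeneous noise using SGD. In *AISTATS*, 2015.

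Weinshall, D. and Amir, D. Theory of curriculum learning, with convex loss functions. *Journal of Machine Learning Research*, 21:1–19, 2020.

Weinshall, D., Cohen, G., and Amir, D. Curriculum learning by transfer learning: Theory and experiments with deep networks. In *ICML*, 2018. arXiv:1802.03796.

Wu, X., Dyer, E., and Neyshabur, B. When do curricula work? In *ICLR*, 2021.

Zhu, Z., Wang, X., Wu, S., Fu, J., and Liu, X. How should LLMs consume high-quality data? Optimal data scheduling via quality-aware functional scaling laws. arXiv:2605.25698, 2026.
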